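# Rank Three Is the Limit for Counting Biclusters by Absolute Projection Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** In factor models for biclustering matrix-valued time series, the number of clusters is estimated by taking the entrywise absolute value of an estimated projection matrix and counting its eigenvalues above $1-1/\log T$. The existing theory treats this count only as an upper bound. We ask when it is exact. We prove that the absolute value of an irreducible orthogonal projection of rank at most three has its second eigenvalue below one, with an explicit gap, whereas in every rank $K\ge4$ it can have $K-2$ eigenvalues above one. The count is therefore consistent when each cluster has at most three specific factors, provided that no cluster is too close to splitting and that the estimation error and the overlap between global and cluster-specific loadings are both of smaller order than $1/\log T$. With four factors per cluster it can be twice the truth. We also show that the overlap condition cannot be dropped: without it the count can underestimate with probability tending to one, so the upper-bound theorems in the literature need an extra hypothesis.

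## 1 Introduction

Many economic panels arrive as a sequence of tables, such as countries by macroeconomic indicators, in which both rows and columns fall into unknown groups. He, Ma, Wang and Wang (2025) model such data by global factors together with factors specific to each row and column cluster. The cluster-specific loading matrix $\Gamma$ is block diagonal, so the clusters are the blocks of the projection $\Gamma\Gamma^\top$. Before the rows can be assigned to clusters, the blocks have to be counted.

Their rule is to count the eigenvalues of $|\widehat\Gamma\widehat\Gamma^\top|$ that exceed $1-1/\log T$, where the absolute value is taken entry by entry. Every block contributes a Perron eigenvalue of at least one. However, the Perron–Frobenius theorem only places the other eigenvalues of a block below its Perron eigenvalue. It does not place them below one. The rule is nevertheless almost always exact in their simulations, which use three factors per row cluster and two per column cluster. This paper asks whether that success reflects a general fact. It does, and three is the largest number of factors for which this is so.

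### 1.1 Closely Related Work

The counting rule was introduced for vector time series by Zhang, Pan, Yao and Zhou (2024). Their Theorem 6 and Theorem 3.3 of He et al. (2025) state that it does not underestimate. Zhang et al. observe empirically that it is often exact when the clusters have few factors, but neither paper proves exactness. Chen, Han, Ji and Xu (2026) establish exact recovery of groups in a different matrix factor model, where all members of a group share one loading vector, and select the number of groups by an information criterion.

For an orthogonal projection $P$, the largest eigenvalue of $|P|$ is well studied in Banach space theory. Its supremum over projections of rank $K$ is the maximal projection constant (Chalmers and Lewicki, 2010; Basso, 2020, Theorem 1.4). See Sivashankar, Tang and Wakhare (2026) for recent progress. For the second eigenvalue, the closest result we know is Lemma 3.3 of Basso (2020), which rests on the identity $\sum_j\lambda_j(|P|)^2=K$. This identity gives $\lambda_2(|P|)\le1$ in rank two, but only $\lambda_2(|P|)\le\sqrt{3/2}$ in rank three.

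Our examples in higher rank use a phenomenon found by Charles, Farber, Johnson and Kennedy-Shaffer (2013): a symmetric nonnegative matrix with zero diagonal can have all but two of its eigenvalues positive. Kroshnin, Ma and Stepanov (2025) give a related construction.

### 1.2 Contributions

Firstly, we prove that $\lambda_2(|P|)<1$ for every irreducible projection of rank at most three. The gap is bounded below in terms of the distance to a reducible projection, uniformly in the size of the matrix. Secondly, we show that this fails in every rank $K\ge4$, where $K-2$ eigenvalues can exceed one. Thirdly, we deduce that the counting rule is consistent up to rank three, under Assumptions 1–3 below and a small-overlap condition on the loadings. Finally, we give loadings that meet the loading conditions of the two earlier papers and for which the rule underestimates, whenever the loading space is estimated as accurately as those papers state.

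### 1.3 Organization and Notations

Section 2 sets out the model and the counting rule. Section 3 states the results, Section 4 gives examples with exact spectra, and Section 5 concludes. All proofs are in the Supplementary Material.

For a matrix $A$, we write $|A|$ for its entrywise absolute value, and $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for its spectral, Frobenius and maximum norms. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$. The symbol $J$ denotes a square matrix of ones, and $e_1,e_2,\dots$ are coordinate vectors. Limits are taken as $T\to\infty$, and the dimensions may depend on $T$.

## 2 Model Setup and Methodology

The model of He et al. (2025) for $p\times q$ observations is
$$
X_t=RG_tC^\top+\Gamma F_t\Lambda^\top+E_t,\qquad t=1,\dots,T.
$$
Here $R$ is the $p\times k_0$ global row loading matrix. After an unknown permutation of the rows, $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_m)$, where $\Gamma_i$ is $p_i\times k_i$. We put $k=\sum_{i=1}^m k_i$. The column loadings $C$ and $\Lambda$ have the same form, with $n$ clusters. We treat rows only. All statements apply to columns by transposition, and to the vector model of Zhang et al. (2024) when every series belongs to a cluster.

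### 2.1 Irreducibility and cohesion

A *loading block* of rank $K$ is a matrix $B$ with $K$ orthonormal columns and nonzero rows $b_1^\top,\dots,b_N^\top$. It is *irreducible* if no permutation of its rows makes $BB^\top$ block diagonal with two or more blocks. For $K\ge2$, define its *cohesion* by
$$
\kappa(B)=\min_{\mathcal E}\sum_{i=1}^N\operatorname{dist}^2\big(b_i,\ \mathcal E\cup\mathcal E^\perp\big),
$$
where $\mathcal E$ ranges over the nonzero proper subspaces of $\mathbb R^K$. For $K=1$, set $\kappa(B)=1$.

Thus $\kappa(B)$ is the squared distance that the rows must travel to separate into two orthogonal subspaces. It is positive exactly when $B$ is irreducible. Taking $\mathcal E$ to be a line shows that $\kappa(B)\le1$.

**Assumption 1.** The number $k_0$ is fixed, $R^\top R=I_{k_0}$ and $\|R^\top\Gamma\|<1$. Each $\Gamma_i$ is an irreducible loading block.

This is part of the assumptions of He et al. (2025). They also require
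$$
p_i\asymp p/m,\qquad \|R\|_{\max}=O(p^{-1/2}),\qquad\text{all rows of $\Gamma$ have squared norm}\asymp m/p, \tag{2.1}
$$
with $m$ growing like a power of $p$. Our positive results do not need (2.1), and our counterexamples satisfy it.

### 2.2 The counting rule

The estimator $\widehat\Gamma$ is computed after the estimated global loading space has been projected out. Its target is therefore the column space of $(I-RR^\top)\Gamma$. Let $P_{R\perp\Gamma}$ be the orthogonal projection onto that space. The counting rule is
$$
\widehat m=\#\big\{j:\ \lambda_j(|\widehat\Gamma\widehat\Gamma^\top|)>1-1/\log T\big\}.
$$

**Assumption 2.** $\|\widehat\Gamma\widehat\Gamma^\top-P_{R\perp\Gamma}\|_F=o_p(1/\log T)$.

This is our only requirement on the factors, the noise and the estimator, and we take it as a hypothesis. It is the accuracy given by the rate stated in Theorem 3.2 of He et al. (2025) under the scaling condition of their Theorem 3.3. In the vector model it is given by Theorem 2 of Zhang et al. (2024) under the conditions of their Theorem 6.

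**Assumption 3.** $\kappa_{\min}^4\log T\to\infty$, where $\kappa_{\min}=\min_i\kappa(\Gamma_i)$.

Assumption 3 holds whenever the cohesions stay bounded away from zero. Some condition of this kind is needed, because a cluster that is very close to splitting is counted as two. We measure the *overlap* of the two kinds of loadings by
$$
\vartheta=\|R^\top\Gamma\|_F\le\sqrt{k_0}.
$$

## 3 Spectral and Asymptotic Properties

We begin with a single cluster. The following theorem is the main result.

**Theorem 3.1.** *Let $B$ be an irreducible loading block of rank $K\le3$. Then $\lambda_1(|BB^\top|)\ge1$, and*
$$
\lambda_j(|BB^\top|)\le1-c_*\,\kappa(B)^4\quad\text{for all }j\ge2,\qquad c_*=180^{-4}.
$$
*In particular, $|BB^\top|$ has exactly one eigenvalue in $[1,\infty)$.*

Theorem 3.1 places no condition on the number of rows, their lengths or their signs. We have not optimised the constant or the exponent.

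The proof splits the rows according to the sign of a second eigenvector. Each side is assigned an ellipsoid, and the coupling between the sides forces the long axes of one ellipsoid to be matched by short axes of the other. A second eigenvalue near one requires a large second axis on both sides. In three dimensions, the two second axes are matched with each other, and this gives the bound. In four dimensions each is matched with a third axis, and the obstruction disappears.

**Theorem 3.2.** *Let $K\ge4$. There is an irreducible loading block $B$ of rank $K$ with $\lambda_{K-2}(|BB^\top|)>1$. For every irreducible loading block of rank $K$, at most $K-1$ eigenvalues of $|BB^\top|$ lie in $[1,\infty)$.*

Hence every irreducible block of rank $K$ is counted exactly once if and only if $K\le3$. We next turn to the estimator.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold.*

1. *If $\vartheta\log T\to0$, then $\mathbb P(\widehat m\ge m)\to1$.*
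2. *If $\vartheta\log T\to0$, $\max_{1\le i\le m}k_i\le3$ and Assumption 3 holds, then $\mathbb P(\widehat m=m)\to1$.*
3. *If $\max_{1\le i\le m}k_i\le3$ and Assumption 3 holds, then, with no condition on $\vartheta$,*
$$
\mathbb P\big(|\widehat m-m|\le(2k_0+1)\log^2T\big)\to1 .
$$

Part 2 gives consistency of the rule with no change to the algorithm. Part 3 gives $\widehat m/m\to1$ in probability, for any overlap, once $m/\log^2T\to\infty$.

The overlap is small for centred random loadings. Suppose that $R$ is obtained by orthonormalising a matrix $R_0$ that is independent of $\Gamma$ and has i.i.d. centred entries with a fixed positive variance. Then $\mathbb E\|R_0^\top\Gamma\|_F^2=O(k)$, and $R_0^\top R_0/p$ tends to a positive multiple of the identity as $p\to\infty$. Hence $\vartheta=O_p(\sqrt{k/p})$. This is how the global loadings are generated in the simulations of He et al. (2025).

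The last theorem shows that neither the rank condition nor the overlap condition can be removed from part 2.

**Theorem 3.4.** *There are sequences of loadings that satisfy Assumptions 1 and 3 and condition (2.1), with $m\asymp p^{\delta}$ for any prescribed $\delta\in(0,1)$, for which the following hold for every estimator satisfying Assumption 2.*

1. *For any fixed $K\ge4$: all $k_i=K$, $\vartheta=0$, and $\mathbb P\big(\widehat m\ge(K-2)m\big)\to1$.*
2. *For any fixed $k_0\ge1$: all $k_i=1$, $\|R^\top\Gamma\|=3/5$, and $\mathbb P(\widehat m\le m-k_0)\to1$.*

**Remark 3.1.** Theorem 3.3 of He et al. (2025) and Theorem 6 of Zhang et al. (2024) assert that $\mathbb P(\widehat m\ge m)\to1$, and they restrict the overlap only by $\|R^\top\Gamma\|\le c_0<1$. On the loadings of Theorem 3.4(2), this assertion is incompatible with the estimation rates stated in the same papers. The matrices $P_{R\perp\Gamma}$ and $\Gamma\Gamma^\top$ differ there by only $O(1/p)$ in each entry, but that is enough to move an eigenvalue by a constant. Theorem 3.3(1) supplies a condition under which the assertion is valid.

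## 4 Numerical Illustration

All values in this section are exact. We use four irreducible blocks:

- $B_1$ is a $3\times2$ block with $B_1B_1^\top=I_3-J/3$.
- $B_2$ has the four rows $(7,\pm1)/10$ and $(\pm1,7)/10$.
- $B_3$ is a $4\times3$ block with $B_3B_3^\top=I_4-J/4$.
- $B_4=B_2\otimes B_1$.

Direct calculation gives $|B_1B_1^\top|=(I+J)/3$ and $|B_3B_3^\top|=I/2+J/4$. The eigenvalues of $|B_2B_2^\top|$ are $(50\pm48\pm14)/100$. Absolute values commute with Kronecker products, so the eigenvalues for $B_4$ are the products of those for $B_1$ and $B_2$.

**Table 1.** Leading eigenvalues of the absolute projection matrix.

| Block | Rank | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ | Eigenvalues $\ge1$ |
|---|---|---|---|---|---|
| $B_1$ | 2 | $4/3$ | $1/3$ | $1/3$ | 1 |
| $B_2$ | 2 | $28/25$ | $21/25$ | $4/25$ | 1 |
| $B_3$ | 3 | $3/2$ | $1/2$ | $1/2$ | 1 |
| $B_4$ | 4 | $112/75$ | $28/25$ | $28/75$ | 2 |

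The last line of Table 1 gives a reason to keep the matrix structure of the data. Vectorising $X_t$ turns bicluster $(i,j)$ into a cluster with loading block $\Lambda_j\otimes\Gamma_i$. Take $\Gamma_i=B_1$ and $\Lambda_j=B_2$ throughout, and any threshold in $(21/25,1)$. At the population level, the row and column counts are then exactly $m$ and $n$, while the count for the vectorised series is $2mn$.

## 5 Conclusion

The eigenvalue count used for factor-based clustering and biclustering is exact on all irreducible blocks of rank at most three, and three cannot be replaced by four. For estimated loadings, exactness carries over when the clusters are cohesive and the estimation error and overlap are small. A large overlap can make the count too low.

One question remains open. For $K\ge4$, Theorem 3.2 shows that the largest possible count for one block is $K-2$ or $K-1$. We expect $K-2$, in agreement with Theorem 3.1 at $K=3$, but we have not proved this.

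## Supplementary Material

### A Technical Lemmas

Throughout Sections A and B, $B$ is a loading block of rank $K$ and $P=BB^\top$.

**Lemma A.1.** *We have $\sum_j\lambda_j(|P|)^2=K$ and $\lambda_1(|P|)\ge1$. If $B$ is irreducible and $K\ge2$, then $\lambda_1(|P|)>1$.*

*Proof.* The sum of squares equals $\|P\|_F^2=K$. For a unit vector $z$, the unit vector $h=|Bz|$ satisfies $h^\top|P|h\ge(Bz)^\top P(Bz)=1$. If $B$ is irreducible and $\lambda_1(|P|)=1$, then every such $h$ is the Perron vector and so has positive entries. For $K\ge2$ we may choose $z\perp b_1$, which gives a contradiction. ∎

For the next two lemmas, let $K\in\{2,3\}$. A *weighted set* is a nonempty set $S$ of row indices, together with numbers $f_i>0$ and $d_i>0$ for $i\in S$ such that $\sum_{i\in S}d_i=1$. Put $u_i=f_ib_i$ and
$$
w=\sum_{i\in S}f_i^2,\qquad a=\sum_{i,j\in S}|u_i^\top u_j|,\qquad g=a-w,\qquad \Sigma=\sum_{i\in S}\frac{u_iu_i^\top}{d_i}.
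$$
Let $\sigma_1\ge\sigma_2\ge\sigma_3\ge0$ be the eigenvalues of $\Sigma$, with $\sigma_3=0$ if $K=2$.

**Lemma A.2.** *Every weighted set has the following properties.*

1. *If $g>0$, then $g^2(1+w^2/\sigma_1^2)\le\sigma_2^2+\sigma_3^2$.*
2. *If $\sigma_2\le72w$, then $g\le\sigma_2-\sigma_2^2/(144w)+\sigma_3$.*
3. *If $\eta\ge0$ and $a\ge(1-\eta)w$, then $\kappa(B)\le2\sqrt\eta+4\sqrt{\sigma_2/w}$.*

*Proof.* Rotate $\mathbb R^K$ so that $\Sigma$ is diagonal with decreasing entries. Write $u_i=(x_i,y_i,z_i)$, with $z_i=0$ if $K=2$. Changing the sign of a row affects none of the quantities in the lemma, so we may assume $x_i\ge0$. Put $X=\sum_Sx_i$. Since $\|B\|=1$,
$$
\Big\|\sum_{i\in L}u_i\Big\|^2\le\sum_{i\in L}f_i^2\qquad\text{for every }L\subset S. \tag{A.1}
$$
In particular, $X^2\le w$.

*Part 1.* For $\beta\in[0,1]$, let $D=\operatorname{diag}(\beta,1,1)$. Then $|u_i^\top u_j|\le(1-\beta)x_ix_j+|u_i^\top Du_j|$. By Cauchy–Schwarz with the weights $d_id_j$,
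$$
\Big(\sum_{i,j\in S}|u_i^\top Du_j|\Big)^2\le\sum_{i,j\in S}\frac{(u_i^\top Du_j)^2}{d_id_j}=\beta^2\sigma_1^2+\sigma_2^2+\sigma_3^2 .
$$
Therefore
$$
a\le(1-\beta)X^2+\big(\beta^2\sigma_1^2+\sigma_2^2+\sigma_3^2\big)^{1/2}. \tag{A.2}
$$
If $g>0$, this and $X^2\le w$ give
$$
(g+\beta w)^2\le\beta^2\sigma_1^2+\sigma_2^2+\sigma_3^2 .
$$
The choice $\beta=1$ yields $4gw\le3\sigma_1^2$, so we may also choose $\beta=gw/\sigma_1^2$. Then $g^2+2g^2w^2/\sigma_1^2\le g^2w^2/\sigma_1^2+\sigma_2^2+\sigma_3^2$, which is the claim.

*Part 2.* Put $s=\sum_S|y_i|$ and $\delta=(w-X^2)^{1/2}$. Cauchy–Schwarz with the weights $d_i$ gives $s^2\le\sigma_2$ and $(\sum_S|z_i|)^2\le\sigma_3$. Since the second column of $B$ is a unit vector, also $s^2\le w$. Let $S_\pm=\{i\in S:\pm y_i>0\}$ and
$$
Y_\pm=\sum_{i\in S_\pm}|y_i|,\qquad \omega_\pm=\sum_{i\in S_\pm}\min(x_i,|y_i|).
$$
For $i\in S_+$ and $j\in S_-$,
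$$
|x_ix_j+y_iy_j|=x_ix_j+|y_iy_j|-2\min(x_ix_j,|y_iy_j|),
$$
and the minimum is at least $\min(x_i,|y_i|)\min(x_j,|y_j|)$. We use the triangle inequality for all other pairs and for the third coordinate. This gives $a\le X^2+s^2-4\omega_+\omega_-+\sigma_3$, that is,
$$
g\le s^2+\sigma_3-(\delta^2+4\omega_+\omega_-). \tag{A.3}
$$

We now bound the bracket from below. By (A.1) with $L=S$, we have $|Y_+-Y_-|\le\delta$, so $Y_\pm\ge(s-\delta)/2$. Next let $L=\{i\in S_+:x_i<|y_i|\}$, $X_L=\sum_Lx_i$ and $Y_L=\sum_L|y_i|$. Adding (A.1) for $L$ and for $S\setminus L$ gives $Y_L^2+(X-X_L)^2\le w$. Hence
$$
Y_L^2\le\delta^2+2\sqrt w\,X_L .
$$
Moreover, $Y_+-Y_L=\omega_+-X_L$, and this number lies in $[0,\sqrt w]$. It follows that
$$
Y_+\le\delta+w^{1/4}\big\{(2X_L)^{1/2}+(\omega_+-X_L)^{1/2}\big\}\le\delta+(3\sqrt w\,\omega_+)^{1/2}.
$$
The same argument applies to $Y_-$ and $\omega_-$.

If $\delta\le s/12$, then $Y_\pm-\delta\ge3s/8$. So $\omega_\pm\ge3s^2/(64\sqrt w)$ and $4\omega_+\omega_-\ge s^4/(144w)$. If $\delta>s/12$, then $\delta^2\ge s^2/144\ge s^4/(144w)$. In both cases, (A.3) gives
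$$
g\le s^2-\frac{s^4}{144w}+\sigma_3 .
$$
The function $t\mapsto t-t^2/(144w)$ increases on $[0,72w]$ and $s^2\le\sigma_2$, so the claim follows.

*Part 3.* For every row $i$ of $B$, let $\xi_i=|b_i^\top e_1|$ and $\zeta_i=(\|b_i\|^2-\xi_i^2)^{1/2}$. Then $\|\xi\|=1$ and $\|\zeta\|^2=K-1\le2$. Let $h$ be the unit vector with entries $f_i/\sqrt w$ on $S$ and zero elsewhere. Taking $\mathcal E$ to be the span of $e_1$,
$$
\kappa(B)\le\sum_i\min(\xi_i^2,\zeta_i^2)\le\xi^\top\zeta\le h^\top\zeta+\sqrt2\,\|\xi-h\| .
$$
By Cauchy–Schwarz with the weights $d_i$,
$$
h^\top\zeta=w^{-1/2}\sum_{i\in S}(y_i^2+z_i^2)^{1/2}\le(2\sigma_2/w)^{1/2}.
$$
By (A.2) with $\beta=0$, we have $X^2\ge(1-\eta)w-\sqrt2\sigma_2$. Thus
$$
\|\xi-h\|^2=2(1-X/\sqrt w)\le2(1-X^2/w)\le2(\eta+\sqrt2\sigma_2/w).
$$
Combining these bounds and using $\sqrt2+2\cdot2^{1/4}<4$ proves the claim. ∎

**Lemma A.3.** *Let $S$ and $S'$ be disjoint weighted sets, with primes marking the quantities of $S'$. Suppose that*
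$$
d_i\ge\sum_{j\in S'}|u_i^\top u_j|\quad(i\in S),\qquad d_j\ge\sum_{i\in S}|u_i^\top u_j|\quad(j\in S').
$$
*Then $\sigma_1\sigma_3'\le1$, $\sigma_2\sigma_2'\le1$ and $\sigma_3\sigma_1'\le1$.*

*Proof.* The first step is the Schur test. Let $U$ and $U'$ have rows $u_i^\top/\sqrt{d_i}$ for $i\in S$ and $i\in S'$, respectively. For unit vectors $\phi$ and $\psi$,
$$
|\phi^\top UU'^\top\psi|\le\frac12\sum_{i\in S,\,j\in S'}|u_i^\top u_j|\Big(\frac{\phi_i^2}{d_i}+\frac{\psi_j^2}{d_j}\Big)\le1 .
$$
Since $U^\top U=\Sigma$ and $U'^\top U'=\Sigma'$, we get $\|\Sigma^{1/2}\Sigma'^{1/2}\|=\|UU'^\top\|\le1$.

Let $i+j=4$ with $\sigma_i,\sigma_j'>0$. Since $i+j>K$, some unit vector $v$ lies both in the span of the first $i$ eigenvectors of $\Sigma$ and in the span of the first $j$ eigenvectors of $\Sigma'$. Write $v=\Sigma'^{1/2}v_0$ with $\|v_0\|^2\le1/\sigma_j'$. Then $\sigma_i\le\|\Sigma^{1/2}v\|^2\le\|v_0\|^2\le1/\sigma_j'$. ∎

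### B Proofs of the Main Theorems

**Proof of Theorem 3.1.** Lemma A.1 gives $\lambda_1(|P|)\ge1$. If $K=1$, then $|P|$ has rank one and there is nothing more to prove. Let $K\in\{2,3\}$ and $\lambda=\lambda_2(|P|)$. We shall show that
$$
0<\eta\le1/100\ \text{ and }\ \lambda>1-\eta\quad\Longrightarrow\quad\kappa(B)\le180\,\eta^{1/4}. \tag{B.1}
$$
This implies the theorem. Indeed, since $\kappa(B)>0$, (B.1) rules out $\lambda\ge1$. If $0.99<\lambda<1$, let $\eta$ decrease to $1-\lambda$. If $\lambda\le0.99$, use $\kappa(B)\le1$.

*Step 1: two weighted sets.* The matrix $|P|$ is irreducible and so has a positive Perron vector. Let $v$ be an eigenvector for $\lambda$ orthogonal to it. Then $S=\{i:v_i>0\}$ and $S'=\{i:v_i<0\}$ are both nonempty. Put $f_i=|v_i|$, define $u_i,a,w,a',w'$ as in Section A, and let
$$
c=\sum_{i\in S,\,j\in S'}|u_i^\top u_j|.
$$
Multiply the $i$th equation of $|P|v=\lambda v$ by $v_i$, and sum over $S$ and over $S'$. This gives
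$$
a=\lambda w+c,\qquad a'=\lambda w'+c .
$$
Put $\varepsilon=(\lambda-1+\eta)\min(w,w')>0$. Both $c$ and $\varepsilon$ are homogeneous of degree two in $v$, so we may rescale $v$ to make $c+\varepsilon=1$. Define
$$
d_i=\sum_{j\in S'}|u_i^\top u_j|+\frac{\varepsilon f_i^2}{w}\quad(i\in S),\qquad d_j=\sum_{i\in S}|u_i^\top u_j|+\frac{\varepsilon f_j^2}{w'}\quad(j\in S').
$$
Then $S$ and $S'$ are weighted sets to which Lemma A.3 applies, and
$$
g\ge1-\eta w,\qquad g'\ge1-\eta w'. \tag{B.2}
$$
By Lemma A.1, $\lambda_1(|P|)^2\le3-0.99^2$, so $a\le1.43w$. Since (B.2) gives $a\ge1+0.99w$, we obtain $w>2$. Likewise $w'>2$.

*Step 2: we claim that $\eta ww'\ge\varepsilon_0$, where $\varepsilon_0=2000^{-2}$.* Suppose not, and put $t=1/w+1/w'<1$. By (B.2), $g\ge1-\varepsilon_0/w'$ and $g'\ge1-\varepsilon_0/w$. So
$$
gg'\ge1-\varepsilon_0t. \tag{B.3}
$$
Lemma A.2(1) gives $\sigma_2\ge g/\sqrt2\ge2/3$, and likewise $\sigma_2'\ge2/3$. Since $\sigma_2\sigma_2'\le1$, both numbers lie in $[2/3,3/2]$.

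Put $\nu=w'\sigma_3$ and $\nu'=w\sigma_3'$. Lemma A.3 gives $w/\sigma_1\ge\nu'$. Also $\sigma_3/\sigma_2\le3\nu/(2w')\le3\nu/4$. Hence Lemma A.2(1), applied to $S$ and then symmetrically to $S'$, gives
$$
g^2(1+\nu'^2)\le\sigma_2^2\big(1+\tfrac9{16}\nu^2\big),\qquad g'^2(1+\nu^2)\le\sigma_2'^2\big(1+\tfrac9{16}\nu'^2\big).
$$
Multiplying these and using $\sigma_2\sigma_2'\le1$ and (B.3),
$$
1-2\varepsilon_0\le(gg')^2\le\Big(1-\frac7{16}\,\frac{\nu^2}{1+\nu^2}\Big)\Big(1-\frac7{16}\,\frac{\nu'^2}{1+\nu'^2}\Big).
$$
Each factor on the right lies in $(0,1]$, so each is at least $1-2\varepsilon_0$. Therefore $\nu,\nu'\le3\sqrt{\varepsilon_0}$.

Now Lemma A.2(2) gives
$$
g\le\sigma_2\Big(1-\frac{\sigma_2}{144w}+\frac{\sigma_3}{\sigma_2}\Big)\le\sigma_2\exp\Big(-\frac1{216w}+\frac{9\sqrt{\varepsilon_0}}{2w'}\Big),
$$
and the symmetric bound holds for $g'$. Since $1/216-9/4000>1/500$, the product of the two bounds yields
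$$
gg'\le e^{-t/500}\le1-t/1000 .
$$
This contradicts (B.3) and proves the claim.

*Step 3: conclusion.* By Lemma A.3 and Step 2,
$$
\min\Big(\frac{\sigma_2}{w},\frac{\sigma_2'}{w'}\Big)\le(ww')^{-1/2}\le2000\sqrt\eta .
$$
Apply Lemma A.2(3) to the set that attains the minimum. Its hypothesis holds by (B.2), so
$$
\kappa(B)\le2\sqrt\eta+4\sqrt{2000}\,\eta^{1/4}\le180\,\eta^{1/4}.
$$
This proves (B.1). ∎

**Proof of Theorem 3.2.** By Lemma A.1, the squared eigenvalues sum to $K$ and $\lambda_1>1$. So at most $K-1$ eigenvalues are at least one.

For the example, let $\theta_i=2\pi i/K$ and $t=\{1-\cos(2\pi/K)\}/2$. Define the $K\times K$ matrix
$$
H=(1-t)J+tI-\big(\cos(\theta_i-\theta_j)\big)_{i,j}.
$$
Its diagonal is zero, its other entries lie in $[t,2]$, and its row sums all equal $\rho=(1-t)K+t\le K$. Let $\mathcal W$ be the $(K-2)$-dimensional space of vectors orthogonal to $(\cos\theta_i)_i$ and $(\sin\theta_i)_i$. For $x\in\mathcal W$ we have $x^\top Hx\ge t\|x\|^2$.

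Put $\varepsilon=t/(16K)$, and let $B$ have the $K^2$ rows
$$
\sqrt{1-\varepsilon\rho}\;e_i^\top\quad(1\le i\le K),\qquad\sqrt{\varepsilon H_{ij}/2}\;(e_i\pm e_j)^\top\quad(i<j).
$$
Then $B^\top B=I$, and $B$ is irreducible because $H_{ij}>0$ for $i\ne j$. The matrix $A=|B|$ satisfies $A^\top A=I+\varepsilon H$.

The matrices $|P|$ and $AA^\top$ agree except at the positions linking the two rows that belong to one pair $i<j$. There $|P|$ equals $0$ and $AA^\top$ equals $\varepsilon H_{ij}$. Hence, for nonzero $x\in\mathcal W$,
$$
\begin{aligned}
(Ax)^\top(|P|-I)(Ax)&=\varepsilon x^\top Hx+\varepsilon^2\|Hx\|^2-\varepsilon^2\sum_{i<j}H_{ij}^2(x_i+x_j)^2\\
&\ge\varepsilon(t-8K\varepsilon)\|x\|^2>0 .
\end{aligned}
$$
So $|P|-I$ is positive definite on the $(K-2)$-dimensional space $A\mathcal W$. The Courant–Fischer theorem gives $\lambda_{K-2}(|P|)>1$. ∎

**Proof of Theorem 3.3.** Since $P_{R\perp\Gamma}R=0$, we have $P_{R\perp\Gamma}\Gamma=(I-RR^\top)\Gamma$. Thus $\operatorname{tr}(P_{R\perp\Gamma}\Gamma\Gamma^\top)=k-\vartheta^2$. Both projections have rank $k$ by Assumption 1, so $\|P_{R\perp\Gamma}-\Gamma\Gamma^\top\|_F^2=2\vartheta^2$. By Assumption 2,
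$$
\Delta:=\|\widehat\Gamma\widehat\Gamma^\top-\Gamma\Gamma^\top\|_F\le\sqrt2\,\vartheta+o_p(1/\log T). \tag{B.4}
$$
Write $\widehat\mu_j=\lambda_j(|\widehat\Gamma\widehat\Gamma^\top|)$ and $\mu_j=\lambda_j(|\Gamma\Gamma^\top|)$. For symmetric matrices, the Hoffman–Wielandt (1953) inequality states that $\sum_j\{\lambda_j(M_1)-\lambda_j(M_2)\}^2\le\|M_1-M_2\|_F^2$. Taking entrywise absolute values does not increase Frobenius distance, so
$$
\sum_j(\widehat\mu_j-\mu_j)^2\le\Delta^2 .
$$

The spectrum of $|\Gamma\Gamma^\top|$ is the union of the spectra of its $m$ blocks. By Lemma A.1, $\mu_m\ge1$. Every $j$ with $\widehat m<j\le m$ therefore has $\mu_j-\widehat\mu_j\ge1/\log T$, and so
$$
m-\widehat m\le\Delta^2\log^2T. \tag{B.5}
$$

Now suppose that all $k_i\le3$ and that Assumption 3 holds. For large $T$ and all $j>m$, Theorem 3.1 gives $\mu_j\le1-c_*\kappa_{\min}^4\le1-2/\log T$. Every $j$ with $m<j\le\widehat m$ therefore has $\widehat\mu_j-\mu_j\ge1/\log T$, and so
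$$
\widehat m-m\le\Delta^2\log^2T. \tag{B.6}
$$

If $\vartheta\log T\to0$, then (B.4) gives $\Delta\log T=o_p(1)$, and parts 1 and 2 follow from (B.5) and (B.6). In general $\vartheta^2\le k_0$, so $\Delta^2\le2k_0+1$ with probability tending to one. This gives part 3. ∎

**Proof of Theorem 3.4.** In both parts, Assumption 2 and Weyl's inequality give
$$
\max_j\big|\lambda_j(|\widehat\Gamma\widehat\Gamma^\top|)-\lambda_j(|P_{R\perp\Gamma}|)\big|=o_p(1). \tag{B.7}
$$
The number of clusters and their common size are free in the constructions, up to divisibility, so we can arrange $m\asymp p^\delta$.

*Part 1.* Take $B$ from Theorem 3.2 and an even integer $L$. Let every $\Gamma_i$ be obtained by replacing each row $b^\top$ of $B$ with $L$ copies of $b^\top/\sqrt L$. This changes neither the cohesion nor the nonzero eigenvalues of the absolute projection. Let $k_0=1$, and let $R$ have entries $\pm p^{-1/2}$, with signs balanced within each group of $L$ copies.

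Then $R^\top\Gamma=0$, and Assumptions 1 and 3 and condition (2.1) hold. Moreover $P_{R\perp\Gamma}=\Gamma\Gamma^\top$, whose absolute value has at least $(K-2)m$ eigenvalues above a fixed number greater than one. Now apply (B.7).

*Part 2.* First let $k_0=1$. Take $m=2M$ clusters of even size $L$, and let each $\Gamma_i$ be the constant vector with entries $L^{-1/2}$. Let $\alpha$ be the normalised indicator vector of the first $M$ clusters. Let $\beta$ vanish on those clusters and have entries $\pm(ML)^{-1/2}$ on the others, with signs balanced within each cluster. Then $\alpha$ and $|\beta|$ lie in the column space of $\Gamma$, while $\beta$ is orthogonal to it. Set
$$
R=\tfrac35\,\alpha+\tfrac45\,\beta .
$$
We have $\|R^\top\Gamma\|=3/5$, and Assumptions 1 and 3 and condition (2.1) hold.

The map $I-RR^\top$ fixes the vectors in the column space of $\Gamma$ that are orthogonal to $\alpha$. It sends $\alpha$ to a multiple of the unit vector $\frac45\alpha-\frac35\beta$. Hence $P_{R\perp\Gamma}=\Gamma\Gamma^\top+V$, where
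$$
V=-\tfrac9{25}\alpha\alpha^\top+\tfrac9{25}\beta\beta^\top-\tfrac{12}{25}(\alpha\beta^\top+\beta\alpha^\top).
$$
Since $\alpha$ and $\beta$ have disjoint supports,
$$
|V|=\tfrac9{25}\big(\alpha\alpha^\top+|\beta||\beta|^\top\big)+\tfrac{12}{25}\big(\alpha|\beta|^\top+|\beta|\alpha^\top\big).
$$
The nonzero eigenvalues of $\Gamma\Gamma^\top+|V|$ are therefore $46/25$, then $1$ with multiplicity $m-2$, and then $22/25$.

The matrices $|P_{R\perp\Gamma}|$ and $\Gamma\Gamma^\top+|V|$ agree outside the diagonal $L\times L$ blocks. Inside those blocks, their entries differ by at most $18/(25ML)$. Their spectral distance is thus at most $18/(25M)$, and
$$
\lambda_m(|P_{R\perp\Gamma}|)\le\frac{22}{25}+\frac{18}{25M}.
$$

For general $k_0$, take the direct sum of $k_0$ copies of this construction, so that $m=2Mk_0$. The assumptions still hold, and the same bound applies to $\lambda_{m-k_0+1}(|P_{R\perp\Gamma}|)$. Since $M\to\infty$ and the threshold tends to one, (B.7) gives $\mathbb P(\widehat m\le m-k_0)\to1$. ∎
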